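# Counting and recognising homogeneous facets for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli, Letchford and Miller introduced the *homogeneous* inequalities for the Simple Plant Location Problem, and found exponentially many facets among the so-called *simple* ones. With $n$ facilities and $n$ clients, their theorem yields $2^{O(n\log n)}$ facets. We construct $2^{(1-o(1))mn}$ facet-defining simple homogeneous inequalities for $m$ facilities and $n$ clients, whenever $m,n\to\infty$ with $\log n=o(m)$. The exponent is asymptotically best possible, even among all homogeneous inequalities. We also show that recognising facets among valid simple homogeneous inequalities is $\mathcal{NP}$-hard, and that the polytope has $n^{(1+o(1))mn}$ facets in total when $m\ge n^{1-o(1)}$.

## 1. Introduction

An instance of the *Simple Plant Location Problem* (SPLP), or *Uncapacitated Facility Location Problem*, consists of a set $I$ of $m$ facilities, a set $J$ of $n$ clients, opening costs $f_i$ and assignment costs $c_{ij}$. One seeks the cheapest way to open some facilities and serve every client from one of them. Background on this $\mathcal{NP}$-hard problem can be found in Cornuéjols, Nemhauser, and Wolsey (1990).

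The standard formulation, due to Balinski (1965), is

$$\min\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i \tag{1}$$

$$\text{s.t.}\quad \sum_{i\in I}x_{ij}=1\qquad(j\in J) \tag{2}$$

$$0\le x_{ij}\le y_i\le 1\qquad(i\in I,\ j\in J) \tag{3}$$

$$x,\ y\ \text{ integral}. \tag{4}$$

The variable $y_i$ records whether facility $i$ is open, and $x_{ij}$ records whether it serves client $j$. We write $P(m,n)$ for the convex hull of the feasible solutions.

Galli, Letchford, and Miller (2018) introduced the *homogeneous inequalities* (HIs) for $P(m,n)$. They singled out the *simple* HIs, whose coefficients are computed by linear programming, and proved that exponentially many of these define facets. Our main aim is to replace their family by one whose size has the best possible exponent. We prove three results.

- Fix any integer $r\ge1$, and let $m,n\to\infty$ with $\log n=o(m)$. Then $2^{(1-o(1))mn}$ facets are defined by simple HIs with facility coefficient $r$, whereas all HIs together define at most $2^{mn+O(m)}$ facets (Theorems 1 and 2). For $m=n$, this raises the exponent from $O(n\log n)$ to $(1-o(1))n^2$. The construction is explicit, and it answers an open question of Galli et al.
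- It is $\mathcal{NP}$-hard to decide whether a valid simple HI defines a facet (Theorem 3). This confirms a conjecture of the same authors.
- If $n\to\infty$ and $m\ge n^{1-o(1)}$, then $P(m,n)$ has $n^{(1+o(1))mn}$ facets in total (Theorem 4).

Section 2 covers earlier work. Section 3 introduces a class of HIs that we call *hub inequalities*, and Section 4 uses them to prove the main result. Sections 5 and 6 deal with recognition and with the total number of facets, respectively, and Section 7 lists some open problems. The longer proofs are in the appendices.

We use the following conventions. For a vector $a$ and an index set $S$, we put $a(S)=\sum_{s\in S}a_s$. In a bipartite graph $G=(I',J',E)$ with $I'\subseteq I$ and $J'\subseteq J$, the neighbourhoods of a node $i$ and of a node set $S$ are $N(i)$ and $N(S)$. A set $S\subseteq I'$ *misses* client $j$ if $j\notin N(S)$. A *root* of a valid inequality is a feasible solution that satisfies it at equality. Finally, $z^+=\max\{z,0\}$, $\nu=\min\{m,n\}$, logarithms are to base 2, and $m\ge2$ throughout.

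## 2. Literature review

We restrict attention to work on facets, their number and their recognition.

### 2.1. Early polyhedral results

The polytope $P(m,n)$ has dimension $mn+m-n$, and its affine hull is given by (2) (Cornuéjols & Thizy, 1982). Families of valid inequalities and facets appear in that paper and in Cornuéjols, Fisher, and Nemhauser (1977), Guignard (1980), Cho, Johnson, Padberg, and Rao (1983) and Cánovas, Landete, and Marín (2002). Cho, Padberg, and Rao (1983) characterised the non-trivial facets with binary coefficients by means of a maximality condition on the associated bipartite graph. More recently, Galli and Letchford (2021) gave a polynomial-time separation algorithm for an exponentially large family of facets.

### 2.2. Homogeneous inequalities

Galli et al. (2018) call a valid inequality *homogeneous* if it has the form $\alpha x(E)\le\beta y(I')+\gamma$, where $G=(I',J',E)$ is connected, $\alpha$ and $\beta$ are coprime positive integers, and $\gamma$ is an integer. They define

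$$\kappa^-(G)=\Big\lceil\min\{y(I'):(2),(3),\ x(E)=|J'|\}\Big\rceil,\qquad \Phi^+_G(k)=\Big\lfloor\max\{x(E):(2),(3),\ y(I')=k\}\Big\rfloor .$$

For $1\le k\le\kappa^-(G)$, the *simple* HI with parameter $k$ is

$$x(E)\le\Phi^+_G(k)+\big(\Phi^+_G(k)-\Phi^+_G(k-1)\big)\big(y(I')-k\big). \tag{5}$$

Their Theorem 2 concerns the graph with $p$ clients and one facility for each $q$-subset of them, where $p=wq+r$, $w\ge1$ and $0<r<q$. It states that the simple HI with $k=\kappa^-(G)$, namely $x(E)\le r\,y(I')+w(q-r)$, defines a facet. Such a graph is determined by $q$, the client set and an injection from the $q$-subsets into $I$. The theorem therefore gives at most $n\,2^n\,m!$ facets.

Their Theorem 6 gives further facets, called *augmented* HIs, by adding facilities whose neighbourhoods are disjoint unions of existing ones. For $m=n$ there are $2^{O(n^{3/2})}$ of these. Indeed, either $q=p-1$, and only copies of facilities can be added, or $\binom p2\le\binom pq\le n$, and only $O(\sqrt n)$ clients are involved.

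Galli et al. ask whether a simple HI with $k<\kappa^-(G)$ can define a facet. They also ask for a necessary and sufficient condition for a simple HI to define a facet, and they conjecture that recognising facet-defining augmented HIs is $\mathcal{NP}$-hard.

One correction is needed. Contrary to their Proposition 6, formula (5) does not always give a valid inequality. Take four facilities with neighbourhoods $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and $\{1,3,5\}$. The linear programs for $k=1$ and $k=2$ have values $3$ and $9/2$. So (5) with $k=2$ reads $x(E)\le y(I')+2$, which fails when the first three facilities serve all six clients. Their Theorem 2 is not affected. We prove validity directly for every inequality in this paper.

### 2.3. Counting and recognising facets

Bárány and Pór (2001) showed that 0/1-polytopes can have superexponentially many facets. Castillo and Ferroni (2026) used hypersimplices and permutohedra to construct 0/1-polytopes with almost factorially many. The known upper bounds rest on a volume argument of Bárány; see Ziegler (2000) and Fleiner, Kaibel, and Rote (2000). We know of no published sharp estimate for $P(m,n)$ or for its homogeneous facets.

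Papadimitriou and Wolfe (1988) used minimally unsatisfiable formulas to prove that facets of the travelling salesman polytope are hard to recognise. Kleine Büning and Zhao (2007) studied the complexity of subclasses of such formulas, including those to which no literal can be added. Our hardness proof is in the same spirit, but it does not use their results.

## 3. Hub inequalities

We define the hub inequalities and give conditions for them to be valid and simple in Subsection 3.1. A test for facets follows in Subsection 3.2.

### 3.1. Definition and validity

**Definition 1.** Let $r$ be a positive integer. A *hub graph of order $r$* is a connected bipartite graph $G=(I',J',E)$ with the following properties.

1. The set $I'$ is partitioned into a single facility $h$, the *hub*, and some *groups* $I_g$.
2. The set $J'$ is partitioned into $A=N(h)$ and one set $B_g$ for each group. We have $|B_g|=r\rho_g$ for a positive integer $\rho_g$, the *quota* of the group. The clients in $B=\bigcup_gB_g$ are called *guards*.
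3. For each $i\in I_g$, the *guard set* $R(i)=N(i)\cap B$ is an $r$-subset of $B_g$.
4. No client is adjacent to all of $I'$.

The associated *hub inequality* is

$$x(E)\le r\,y(I')+|A|-r. \tag{6}$$

A *selection* is a set $S\subseteq I'\setminus\{h\}$ with $|S\cap I_g|\le\rho_g$ for all $g$. For any $S\subseteq I'$, we put $\operatorname{val}(S)=|N(S)|-r|S|$. The guards can pay for the facilities of a group up to its quota, but no further.

**Lemma 1.** *If every selection misses at least $r$ clients of $A$, then $\operatorname{val}(S)\le|A|-r$ for all $S\subseteq I'$, and (6) is valid for $P(m,n)$.*

**Proof.** The facilities in $S\cap I_g$ are adjacent to at most $r\min\{|S\cap I_g|,\rho_g\}$ guards. Hence

$$\operatorname{val}(S)\le|N(S)\cap A|-r\,|S\cap\{h\}|-r\sum_g\big(|S\cap I_g|-\rho_g\big)^+. \tag{7}$$

If $S$ is a selection, the first term is at most $|A|-r$. If not, at least $r$ is subtracted from it. Finally, a feasible solution whose open facilities in $I'$ form the set $S$ has $x(E)-r\,y(I')\le\operatorname{val}(S)$. □

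We call $S$ *tight* if $\operatorname{val}(S)=|A|-r$. The sets $\{h\}$ and $\{h,i\}$, for $i\in I'\setminus\{h\}$, are always tight. Under the hypothesis of Lemma 1, a solution is a root exactly when its open facilities in $I'$ form a tight set $S$ and every client in $N(S)$ is served by a neighbour.

**Lemma 2.** *Suppose that $|B|>2r$, and that there is a set $D\subseteq A$ with $|D|\ge r+2$ in which each facility other than $h$ has at most $|D|/(r+2)$ neighbours. Then $\kappa^-(G)\ge|B|/r>2$, and (6) coincides with (5) for $k=2$.*

**Proof.** Let $(x,y)$ satisfy (2) and (3), and put $z_j=\sum_{i\in N(j)}x_{ij}$ for $j\in J'$. Then $z_j\le1$ and $z_j\le y(N(j))$. If $x(E)=|J'|$, then $|B|\le\sum_{j\in B}y(N(j))\le r\,y(I')$. This gives the bound on $\kappa^-(G)$.

Now let $\mu=r(r+2)/(r+1)$, so that $\mu<r+1$. Define $\theta_j=1$ on $B$, $\theta_j=\mu/|D|$ on $D$, and $\theta_j=0$ on $A\setminus D$. These weights lie in $[0,1]$. We have $\theta(N(h))=\mu$, and $\theta(N(i))\le r+\mu/(r+2)=\mu$ for $i\ne h$. Summing the inequalities $z_j\le1-\theta_j+\theta_j\,y(N(j))$ over $J'$ yields

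$$x(E)\le|A|-\mu+\mu\,y(I').$$

Thus $\Phi^+_G(1)\le|A|$ and $\Phi^+_G(2)\le\lfloor|A|+\mu\rfloor=|A|+r$. The sets $\{h\}$ and $\{h,i\}$ attain these bounds, and substitution in (5) gives (6). □

### 3.2. A test for facets

Two facilities are *linked* if some tight set contains both. Condition (a) below is the counterpart of the maximality condition of Cho, Padberg, and Rao (1983).

**Lemma 3.** *Let $G$ satisfy the hypothesis of Lemma 1, and let $I'\ne I$. Then (6) defines a facet of $P(m,n)$ if the following conditions hold.*

*(a) For each non-adjacent pair $i\in I'$, $j\in A$, some tight set contains $i$ and misses $j$.*

*(b) For each guard $j$, any two members of $N(j)$ are joined by a chain of links within $N(j)$.*

*(c) If $a\in\mathbb R^{J'}$ and $b\in\mathbb R^{I'}$ are such that $a(N(S))-b(S)$ is constant over the tight sets, then there is a $\lambda$ with $a_j=\lambda$ for all $j$ and $b_i=r\lambda$ for all $i$.*

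*Moreover, condition (a) is necessary.*

**Proof.** The face defined by (6) is non-empty. It is also proper, since we may open two facilities of $I'$, one of them the hub, and assign every client to the hub.

Let $\sum a_{ij}x_{ij}-\sum b_iy_i=\gamma$ hold at all roots. Fix $o\in I\setminus I'$. After subtracting multiples of (2), we may assume that $a_{oj}=0$ for all $j\in J$. Take the root in which only $h$ is open. Opening one more facility $i\notin I'$ gives another root, so $b_i=0$ for such $i$.

Let $i\in I$ and $j\in J$ with $\{i,j\}\notin E$. There is a tight set $S$ that misses $j$ and has $i\in S\cup(I\setminus I')$. For $j\notin A$, take $\{h\}$ or $\{h,i\}$. For $j\in A$, apply (a), using any non-neighbour of $j$ in $I'$ if $i\notin I'$. With $S\cup(I\setminus I')$ open, we obtain roots by serving $j$ from either $i$ or $o$. Hence $a_{ij}=0$.

In the same way, $a_{ij}=a_{i'j}$ whenever $i$ and $i'$ are linked neighbours of $j$. The hub is linked to every other facility of $I'$. Together with (b), this shows that, for each $j\in J'$, the coefficients $a_{ij}$ with $i\in N(j)$ have a common value $a_j$. The equation now says that $a(N(S))-b(S)=\gamma$ for all tight $S$. By (c), it is a multiple of (6) written as an equation. So the face is a facet.

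If (a) fails for the pair $i,j$, then all roots satisfy $x_{ij}=0$. This equation is not a combination of (2) and the equation form of (6), so the face is not a facet. □

## 4. A family of homogeneous facets with optimal exponent

We now build hub graphs in which almost all facilities have almost unrestricted neighbourhoods. The starting point is the case $p=2q+r$ of Theorem 2 of Galli et al. (2018), which requires all $q$-subsets of the client set. We require all $q$-subsets only within small blocks of clients. A logarithmic number of further facilities is then used to cover all blocks but one.

### 4.1. Block graphs

Let $r\ge1$, $q\ge r$ and $\ell\ge2$ be integers, and put $t=r+2$ and $V=\{1,\dots,t\}^\ell$. A vector $v\in V$ is *diagonal* if all of its coordinates are equal. Let $q_v=1$ if $v$ is diagonal, and $q_v=q$ otherwise. Take disjoint client sets $A_v$ with $|A_v|=2q_v+r$, called *blocks*, and let $A$ be their union. A *pattern* is a subset of $A$ that has exactly $q_v$ clients in each block $A_v$.

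**Definition 2.** A *block graph* has a hub adjacent to $A$, and groups $I_0,\dots,I_\ell$ with quotas $\rho_0=2$ and $\rho_1=\dots=\rho_\ell=t-1$. Group $g$ has its own set $B_g$ of $r\rho_g$ guards. The facilities are as follows.

1. For $g\ge1$, the group $I_g$ has one facility for each *label* $e\in\{1,\dots,t\}$ and each $r$-subset $R$ of $B_g$. Its neighbourhood is $R\cup\bigcup\{A_v:v_g=e\}$.
2. The neighbourhood of each facility in $I_0$ is the union of a pattern and an $r$-subset of $B_0$.
3. For each $v\in V$, each $q_v$-subset $Q$ of $A_v$ and each $r$-subset $R$ of $B_0$, some $i\in I_0$ has $N(i)\cap A_v=Q$ and $R(i)=R$.

Every facility has a neighbour in $A$, every guard has a neighbour, and every client has a non-neighbour. So a block graph is a hub graph of order $r$. Note that, once property 3 holds, facilities with arbitrary patterns may be added to $I_0$.

**Theorem 1.** *Let $G$ be a block graph with $|I'|<m$ and $|J'|\le n$. Then (6) is valid and defines a facet of $P(m,n)$. It is the simple HI with $k=2$, whereas $\kappa^-(G)=2+\ell(r+1)$, and it is not equivalent to (5) with $k=\kappa^-(G)$.*

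**Proof.** See Appendix A. □

Thus facet-defining simple HIs with $k<\kappa^-(G)$ exist, for every facility coefficient $r$, and $\kappa^-(G)-k$ can be arbitrarily large.

For a small example, take $r=q=1$ and $\ell=2$. We can view $A$ as a $3\times3\times3$ grid. Each of the three directions has two guards, and has one facility for each combination of a grid plane perpendicular to it and one of these guards. Including the hub, there are 19 facilities and 33 clients. We get $\Phi^+_G(1)=27$, $\Phi^+_G(2)=28$ and $\kappa^-(G)=6$. The inequality $x(E)\le y(I')+26$ defines a facet for all $m\ge20$ and $n\ge33$.

Theorem 1 also shows that the graphs of facet-defining simple HIs have no forbidden bipartite induced subgraph.

**Corollary 1.** *Fix $r\ge1$. Every bipartite graph with $m_1$ facilities and $n_1\ge2$ clients is an induced subgraph of a block graph of order $r$ with $m_1+O(\log n_1)$ facilities and $O(n_1)$ clients.*

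**Proof.** Take $q=r$ and the least $\ell\ge2$ with $t^\ell-t\ge n_1$. Place the given clients in distinct non-diagonal blocks. Each given neighbourhood then extends to a pattern that contains no other given client, so the given facilities can be placed in $I_0$. A bounded number of further facilities secures property 3 in all blocks at once, and the other groups have $O(\ell)$ facilities in total. □

### 4.2. The number of homogeneous facets

Let $H(m,n)$ be the number of facets of $P(m,n)$ defined by HIs. Let $H_r(m,n)$ be the number defined by valid simple HIs that have facility coefficient $r$ and parameter $k=2<\kappa^-(G)$. The following is our main result.

**Theorem 2.** *Fix $r\ge1$, and let $m,n\to\infty$ with $\log n=o(m)$. Then*

$$\left(1-O\!\left(\frac{\log\log\nu}{\log\nu}+\frac{\log n}{m}\right)\right)mn\ \le\ \log H_r(m,n)\ \le\ \log H(m,n)\ \le\ mn+O(m).$$

*In particular, both $H_r(m,n)$ and $H(m,n)$ equal $2^{(1+o(1))mn}$.*

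**Proof.** We begin with the upper bound. There are at most $2^{m+mn}$ choices of $I'$ and $E$. For each, map $P(m,n)$ to the plane by $(x,y)\mapsto(y(I'),x(E))$. The vertices of the image have first coordinates in $\{0,\dots,m\}$, so the image has at most $4(m+1)$ non-empty proper faces. A facet defined by an HI with the given $I'$ and $E$ is the preimage of one of them. Hence $H(m,n)\le4(m+1)2^{m+mn}$.

In the lower bound, the implied constants depend on $r$. Put $\sigma=\frac12\log\nu$, and let $\ell$ be the least integer with $t^\ell\ge n/\sigma$. Then $\sigma/t<n/t^\ell\le\sigma$, and both $\ell$ and $|B|$ are $O(\log n)$. Let $q$ be the largest integer with $t^\ell(2q+r)+|B|\le n$. We have

$$2q+r\le\sigma\qquad\text{and}\qquad 2q\ge n/t^\ell-O(1).$$

In particular, $q\ge r$ and $\ell\ge2$ once $\nu$ is large, and a block graph with these parameters has at most $n$ clients.

Let $\Pi$ be the number of patterns. Since $\binom{2q+r}{q}\ge2^{2q}/(2q+1)$, we get

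$$\log\Pi\ \ge\ (t^\ell-t)\big(2q-\log(2q+1)\big)\ \ge\ n-O\!\left(\frac{n\log\sigma}{\sigma}\right).$$

There is a list of $\binom{2q+r}{q}\le\sqrt\nu$ patterns that runs through all $q_v$-subsets of every block $A_v$, because the blocks can be filled independently. Combining these patterns with all $r$-subsets of $B_0$ secures property 3. Add the hub and the groups $I_1,\dots,I_\ell$, and reserve one facility $o$ to lie outside $I'$. This uses $m_0=O(\sqrt\nu+\log n)$ facilities.

Put the other $m-m_0$ facilities in $I_0$, with a fixed guard set and arbitrary patterns. By Theorem 1, each of the $\Pi^{m-m_0}$ resulting graphs gives a facet of the required kind.

These facets are distinct. Two inequalities for the same facet differ only by positive scaling and multiples of (2). Our inequalities all have coefficient $r$ on $y_h$ and coefficient $0$ on every $x_{oj}$, so two of them that define the same facet are identical. Hence $\log H_r(m,n)\ge(m-m_0)\log\Pi$, which is the stated bound. □

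We remark that some relation between $m$ and $n$ is needed. Suppose that two clients $j,j'$ of an HI have the same neighbourhood $S\ne I$. Transferring the terms of either client to the other preserves validity, since the two can always be served by the same facility. The HI is the average of the two resulting inequalities. Its roots therefore satisfy $\sum_{i\in S}x_{ij}=\sum_{i\in S}x_{ij'}$, and it does not define a facet. Consequently, $H(m,n)$ grows only polynomially in $n$ when $m$ is fixed.

## 5. Recognising homogeneous facets

Hub graphs can also encode hard problems, in such a way that validity is guaranteed and only the facet property is in doubt.

**Theorem 3.** *It is $\mathcal{NP}$-hard to decide whether a given valid simple HI defines a facet of $P(m,n)$. This holds even when $\alpha=\beta=1$ and $k=2$.*

**Proof.** See Appendix B. □

Unless $\mathcal P=\mathcal{NP}$, then, no necessary and sufficient condition for a simple HI to define a facet can be checked in polynomial time. Every inequality in Theorem 3 is also an augmented HI, with an empty set of added facilities. So the conjecture mentioned in Subsection 2.2 follows.

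## 6. The total number of facets

It is natural to compare $H(m,n)$ with the number $F(m,n)$ of all facets of $P(m,n)$. The next proposition adapts Bárány's volume argument.

**Proposition 1.** *With $d=mn+m-n$, we have $F(m,n)\le m+(d+1)(n+1)^{d+m}$.*

**Proof.** Let $P'$ be the convex hull of the feasible solutions with $y(I)\le n+1$. Call an open facility *idle* if it serves no client. Any feasible solution is an affine combination of the solutions obtained from it by closing all, or all but one, of its idle facilities. These lie in $P'$, so $P'$ has dimension $d$.

At most $m$ facets of $P(m,n)$ lie in a hyperplane $y_i=1$. Let $a^Tx\le b^Ty+\gamma$ define any other facet. For each $i$ it has a root with $y_i=0$, and opening $i$ shows that $b_i\ge0$. Closing idle facilities in a root therefore gives another root. By the previous paragraph, the roots in $P'$ affinely span the facet. Thus these facets induce distinct facets of $P'$.

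Delete the variables $x_{ij}$ of one fixed facility $i$. Then $P'$ becomes a full-dimensional integral polytope in $\mathbb R^d$. It lies in the product of $n$ standard simplices of dimension $m-1$ and the simplex $\{y\ge0:y(I)\le n+1\}$. By the multinomial theorem,

$$d!\operatorname{vol}(P')\le\frac{d!}{((m-1)!)^n\,m!}\,(n+1)^m\le(n+1)^{d+m}.$$

Triangulate $P'$ using only its vertices. Each simplex has volume at least $1/d!$ and has $d+1$ facets, and each facet of $P'$ contains a facet of some simplex. The bound follows. □

Our lower bound, like that of Castillo and Ferroni (2026), draws its size from permutations. Here, almost every facility carries its own permutations of the clients.

**Proposition 2.** *Let $p$ be an odd prime, and let $s\ge3$ be an integer with $n\ge sp+3$ and $m\ge s+2p+2$. Then*

$$F(m,n)\ge(p!)^{(s-3)(m-s-2p-2)}.$$

**Proof.** See Appendix C. □

**Theorem 4.** *If $n\to\infty$ and $m\ge n^{2/3}$, then*

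$$\nu^{(1-o(1))mn}\le F(m,n)\le n^{(1+o(1))mn}.$$

*In particular, $F(m,n)=n^{(1+o(1))mn}$ when $m\ge n^{1-o(1)}$.*

**Proof.** The upper bound follows from Proposition 1. By Bertrand's postulate, there is a prime $p=\Theta(\nu/\log\nu)$. Take $s=\lfloor(n-3)/p\rfloor$. Then $s+2p=o(m)$, $(s-3)p=(1-o(1))n$ and $\log p!=(1-o(1))\,p\log\nu$. Now apply Proposition 2. □

By Theorems 2 and 4, the proportion of facets that are homogeneous tends to zero in this range.

## 7. Conclusion

We have determined the logarithm of the number of homogeneous facets of the SPLP polytope asymptotically, provided that $\log n=o(m)$. The optimal exponent is already reached by simple HIs with $k=2$ and any fixed positive integer facility coefficient. We have also shown that facet-defining simple HIs are hard to recognise, and that they form a vanishing proportion of all facets when $m\ge n^{2/3}$.

Several questions remain. The error term in Theorem 2 decays slowly and can perhaps be improved. The theorem does not say how many facets come from simple HIs with $k=\kappa^-(G)$. The bounds in Theorem 4 do not meet when $m$ is polynomially smaller than $n$. Finally, we have not studied separation for hub inequalities, or their value as cutting planes.

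## Appendix A. Proof of Theorem 1

**Validity.** Let $S$ be a selection. For each $g\ge1$, some label $v_g$ does not occur in $S\cap I_g$, since the quota is $t-1$. The block $A_v$ with $v=(v_1,\dots,v_\ell)$ then has no neighbour in $S\setminus I_0$. The set $S\cap I_0$ has at most two members, which are adjacent to at most $2q_v$ clients of $A_v$. So $S$ misses at least $r$ clients of $A$, and Lemma 1 applies.

**Simplicity.** Let $D$ be the union of the $t$ diagonal blocks. Each of them has $t$ clients, so $|D|=t^2$. A facility in $I_g$ with $g\ge1$ is adjacent to exactly one diagonal block. A facility in $I_0$ is adjacent to exactly one client in each diagonal block. In both cases it has $t=|D|/(r+2)$ neighbours in $D$. By Lemma 2, (6) is the simple HI with $k=2$, and $\kappa^-(G)\ge|B|/r=2+\ell(r+1)$.

For the reverse inequality, set $y_i=1$ for two facilities of $I_0$ with complementary guard sets. Spread a total weight of $t-1$ evenly over each of $I_1,\dots,I_\ell$, and set all other $y_i$ to zero. Each guard $j$ has $y(N(j))=1$, and each $j\in A$ has $y(N(j))\ge\ell(t-1)/t\ge1$. So there is a point satisfying (2) and (3) with $x(E)=|J'|$ and $y(I')=|B|/r$. Hence $\kappa^-(G)=|B|/r$. This point satisfies (5) with $k=\kappa^-(G)$ at equality, but it violates (6) by $r$. The two inequalities are therefore not equivalent.

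**Some tight sets.** For $v\in V$, a *$v$-frame* is a set consisting, for each $g\ge1$, of $t-1$ facilities of $I_g$ whose labels are the values other than $v_g$ and whose guard sets partition $B_g$. Its neighbourhood is $J'\setminus(A_v\cup B_0)$. Any facility of $I_g$ whose label differs from $v_g$ belongs to some $v$-frame.

Fix a non-diagonal $u\in V$. The following sets are tight.

- *Type 1:* a $v$-frame, together with two facilities of $I_0$ that have complementary guard sets and no common neighbour in $A_v$. This set has $|B|/r$ members, and its neighbourhood is $J'\setminus U$ for an $r$-subset $U$ of $A_v$. By property 3, every such $U$ occurs.
- *Type 2:* $t$ facilities of one group $I_g$ with $g\ge1$, one with each label, whose guard sets cover $B_g$. This set has $|A|+r(t-1)$ neighbours.
- *Type 3:* a $u$-frame, together with three facilities of $I_0$ whose neighbourhoods cover $A_u\cup B_0$. This set has $|B|/r+1$ members, and its neighbourhood is $J'$.

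We now check the conditions of Lemma 3.

**Condition (a).** Let $j\in A_v$, and let $i\in I'$ be a non-neighbour of $j$. If $i\in I_g$ with $g\ge1$, its label differs from $v_g$. Take a set of type 1 whose frame contains $i$ and for which $j\in U$.

If $i\in I_0$, then $A_v\setminus(N(i)\cup\{j\})$ has $q_v+r-1\ge q_v$ clients. By property 3, some $i'\in I_0$ has guard set $B_0\setminus R(i)$ and has all of its neighbours in $A_v$ among these clients. Then $i$, $i'$ and a $v$-frame form a set of type 1 that misses $j$.

**Condition (b).** First let $j\in B_g$ with $g\ge1$, and let $i,i'\in N(j)$ have different labels. Partition $B_g\setminus R(i)$ into $t-2$ sets of size $r$, and pair them with the remaining labels. This completes $\{i,i'\}$ to a set of type 2, so $i$ and $i'$ are linked. Since every label occurs in $N(j)$, the condition holds for $j$.

Now let $j\in B_0$. For $i\in I_0$, call $N(i)\cap A_u$ the *trace* of $i$. Suppose that $i,i'\in N(j)$ have disjoint traces. The other $r$ clients of $A_u$ lie in some $q$-subset $Q$ of $A_u$, because $r\le q$. Choose $i''$ with trace $Q$ and guard set $B_0\setminus R(i)$. Then $i$, $i'$, $i''$ and a $u$-frame form a set of type 3, so $i$ and $i'$ are linked.

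By property 3, every $q$-subset of $A_u$ is the trace of a member of $N(j)$. Suppose that the traces of two members of $N(j)$ are equal or differ by one exchange. Since $|A_u|\ge2q+1$, some $q$-subset is disjoint from both traces, so both members are linked to a third. Any two $q$-subsets are joined by a sequence of exchanges, so the condition holds for $j$.

**Condition (c).** Suppose that $a(N(S))-b(S)$ is constant over the tight sets. The set $\{h\}$ shows that the constant is $a(A)-b_h$. The sets $\{h,i\}$ then give

$$b_i=a(R(i))\qquad(i\in I'\setminus\{h\}). \tag{8}$$

By (8), a set of type 1 has value $a(A)-a(U)$. Hence $a(U)=b_h$ for every $r$-subset $U$ of every block.

Next, let $R$ be an $r$-subset of some $B_g$. There is a set of type 2 (if $g\ge1$) or type 3 (if $g=0$) whose guard sets in group $g$ consist of a partition of $B_g$ together with one extra set $R$. For $g=0$, take two facilities with disjoint traces and complementary guard sets, and a third with guard set $R$ whose trace contains the rest of $A_u$. By (8), the tight set has value $a(A)-a(R)$. Hence $a(R)=b_h$.

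Each set $A_v$ or $B_g$ has more than $r$ elements, and all of its $r$-subsets have weight $b_h$. Exchanging one element at a time shows that $a_j=b_h/r$ for all $j\in J'$. Then (8) gives $b_i=b_h$ for all $i\in I'$, as required. □

## Appendix B. Proof of Theorem 3

We reduce from Set Splitting. Here one is given a set $X$ and subsets $T_1,\dots,T_M$, each of size two or three. The task is to decide whether there is a *proper* colouring $\chi:X\to\{0,1\}$, meaning one that is constant on no $T_c$. This problem is $\mathcal{NP}$-complete (Garey & Johnson, 1979, problem SP4). We assume that $M\ge1$ and that every element of $X$ lies in some $T_c$.

**States and boxes.** A *state* is a triple $(s,s',\chi)\in\{0,\dots,M\}^2\times\{0,1\}^X$, regarded as a vector with $|X|+2$ coordinates. A *box* is a set of states obtained by prescribing a non-empty set of allowed values for each coordinate. For a colouring $\eta$ of $T_c$, let $[\eta]$ be the set of colourings of $X$ that extend it. Let $A_0$ consist of the following boxes:

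- the box $Z=\{(0,0)\}\times\{0,1\}^X$;
- the boxes $\{(s,s')\}\times\{0,1\}^X$, for distinct $s,s'\ge1$;
- the boxes $\{0,c\}^2\times[\eta]$, for each $c\ge1$ and each constant colouring $\eta$ of $T_c$;
- the boxes $\{(s,s')\}\times[\eta]$, for each $c\ge1$, each non-constant colouring $\eta$ of $T_c$, and each $(s,s')\in\{(0,c),(c,0),(c,c)\}$.

Three facts follow directly from this list.

(i) A state with $(s,s')\ne(0,0)$ lies in exactly one box of $A_0$.

(ii) A state $(0,0,\chi)$ lies in $Z$. It lies in no other box of $A_0$ if and only if $\chi$ is proper.

(iii) Given a box of $A_0$ other than $Z$, and an allowed value of one coordinate, the box contains a state that has this value and has $(s,s')\ne(0,0)$.

**The graph.** We build a hub graph of order 1 in which every quota is 1, so that each group has a single guard. The boxes in $A_0$ are clients. Add three clients $d_1,d_2,d_3$, and put $A_e=\{d_e\}$ for $e=1,2,3$ and $A=A_0\cup A_1\cup A_2\cup A_3$.

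Each coordinate has a group, with one facility for each of its values. The neighbours in $A$ of this facility are the boxes that do not allow the value. There are also three *extra* groups. Each has four facilities, whose neighbourhoods in $A$ are $A_0$, $A_1$, $A_2$ and $A_3$, respectively.

Every facility has a neighbour in $A$, and every client has a non-neighbour, so this is a hub graph. Every group has at least two members, and members of the same group have different neighbourhoods in $A$. Put $m=|I'|+1$ and $n=|J'|$. The construction takes polynomial time.

A *transversal* consists of one facility from each group, and so determines a state. It is tight if and only if it misses exactly one client of $A$. If its extra facilities cover $d_1$, $d_2$ and $d_3$, it misses precisely the boxes that contain its state. Otherwise it misses some $d_e$. By (i) and (ii), every transversal, and hence every selection, misses a client of $A$. So (6) is valid by Lemma 1. By Lemma 2 with $D=\{d_1,d_2,d_3\}$, it is the simple HI with $k=2$.

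It remains to show that (6) defines a facet if and only if a proper colouring exists.

**Suppose that (6) defines a facet.** By the last part of Lemma 3, some tight set misses $Z$. By (7), this set is a selection and misses no other client of $A$. Each group contains a non-neighbour of $Z$, so the set extends to a transversal that misses only $Z$. By (ii), its state gives a proper colouring.

**Suppose that $\chi$ is a proper colouring.** We claim that, for each non-adjacent pair $i\in I'$, $j\in A$, some transversal contains $i$ and misses only $j$.

If $j=d_e$, let the extra groups cover the three sets other than $A_e$, and choose any state. This can be done so that $i$ is included.

If $j$ is a box, let the extra groups cover $d_1,d_2,d_3$, including $i$ if it is in an extra group. Choose a state that lies only in $j$ and, if $i$ belongs to a coordinate, has the value represented by $i$. For $j\ne Z$, such a state exists by (i) and (iii). For $j=Z$, one of $(0,0,\chi)$ and $(0,0,1-\chi)$ will do. This proves the claim, and with it condition (a).

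Now let $i$ and $i'$ be distinct members of a group. After exchanging their names if necessary, some $j\in A$ is adjacent to $i'$ but not to $i$. Let $S$ be a transversal that contains $i$ and misses only $j$. Then $S\cup\{i'\}$ is tight, which proves condition (b).

For condition (c), equation (8) holds as before. A transversal that misses only $j$ gives $a_j=b_h$, for each $j\in A$. The set $S\cup\{i'\}$ gives $b_{i'}=b_h$, so by (8) the guard of each group has weight $b_h$. By (8) again, $b_i=b_h$ for all $i$. Lemma 3 now shows that (6) defines a facet. □

## Appendix C. Proof of Proposition 2

Every facet of a face of a polytope is the intersection of that face with a facet of the polytope. It is therefore enough to find a face $Q$ of $P(m,n)$ with the stated number of facets.

**The face.** Set aside three clients, called *anchors*. From the other clients, choose disjoint sets $W_1,\dots,W_s$ of size $p$, and pick $j_1\in W_1$, $j_2\in W_2$ and $j_3\in W_3$. The *windows* are the sets $W_1,\dots,W_s$, which we call *large*, and the two pairs $\{j_1,j_2\}$ and $\{j_1,j_3\}$.

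Divide the facilities into three classes. The first has one facility for each window. The second has $p$ facilities, called *levels* and numbered $1,\dots,p$. The remaining $m-s-p-2$ facilities are called *rows*. Give each class its own anchor.

The face $Q$ is obtained by setting some of the inequalities (3) to equality. For an anchor $j$, we impose $x_{ij}=y_i$ if $i$ is in its class, and $x_{ij}=0$ otherwise. For any other client $j$ and any window $W$, we impose $x_{Wj}=0$ if $j\in W$, and $x_{Wj}=y_W$ otherwise.

At a vertex of $Q$, exactly one window $W$, one level $e$ and one row $i$ are open. The only remaining choice is the set $T\subseteq W$ of clients served by $i$, the rest of $W$ being served by $e$. We write the vertex as $(W,e,i,T)$.

**The inequalities.** Give each row $i$ a map $\pi_i:W_1\cup\dots\cup W_s\to\{1,\dots,p\}$ that is a bijection on each large window. Choose $p$ rows $i_1,\dots,i_p$. On each large window, let their maps be the $p$ shifts modulo $p$ of one bijection, arranged so that

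$$\pi_{i_c}(j_1)=c,\qquad \pi_{i_c}(j_2)=p+1-c,\qquad \pi_{i_c}(j_3)\equiv p+2-c\pmod p.$$

Keep these $p$ maps fixed. The other maps agree with $\pi_{i_2}$ on $W_1\cup W_2\cup W_3$, and are arbitrary bijections on the remaining large windows. There are $(p!)^{(s-3)(m-s-2p-2)}$ choices.

Put $\tau_W=\binom{p+1}{2}$ for large $W$, and let $\tau_{\{j_1,j_2\}}=p+1$ and $\tau_{\{j_1,j_3\}}=p+2$. The function

$$\psi(W,e,i,T)=\tau_W+\binom e2-\sum_{j\in T}\pi_i(j)-e\,|W\setminus T|$$

is the restriction to the vertices of $Q$ of a linear function of $(x,y)$. Its minimum over $T$ is

$$\tau_W-\sum_{j\in W}\pi_i(j)+\binom e2-\sum_{j\in W}\big(e-\pi_i(j)\big)^+. \tag{9}$$

The minimum is attained exactly when $T$ contains all $j\in W$ with $\pi_i(j)>e$ and none with $\pi_i(j)<e$.

For large $W$, expression (9) is zero for all $e$ and $i$. For $W=\{j_1,j_3\}$ and $i=i_1$, it equals $p+\binom e2-2(e-1)\ge p-1$. In all other cases, $W$ is a pair whose two values sum to $\tau_W>2$. The last sum in (9) is then at most $(e-1)+(e-2)^+\le\binom e2$, so (9) is non-negative, and it is zero for $e=1$. Thus $\psi\ge0$ on $Q$, and $\psi$ is not identically zero.

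**Each inequality $\psi\ge0$ defines a facet of $Q$.** Let $\psi'$ be an affine function that vanishes at every vertex of $Q$ at which $\psi$ does. On the vertices of $Q$, it can be written as

$$\psi'(W,e,i,T)=\omega_W+\xi_e+\zeta_i+\sum_{j\in T}a_{ij}+\sum_{j\in W\setminus T}\phi_j(e).$$

Let $j$ lie in a large window $W$, and take $e=\pi_i(j)$. Moving $j$ into or out of $T$ preserves a zero of $\psi$, so $a_{ij}=\phi_j(\pi_i(j))$. Hence, for all large $W$ and all $e$ and $i$,

$$\omega_W+\xi_e+\zeta_i+\sum_{j\in W}\phi_j\big(\max\{\pi_i(j),e\}\big)=0. \tag{10}$$

The case $e=p$ shows that $\zeta_i$ does not depend on $i$.

For $1\le e<p$, put $\delta_j(e)=\phi_j(e+1)-\phi_j(e)$. Subtracting (10) for $e$ from (10) for $e+1$ gives

$$\sum_{j\in W:\ \pi_i(j)\le e}\delta_j(e)=\xi_e-\xi_{e+1}.$$

As $i$ runs through $i_1,\dots,i_p$, the index set runs through all intervals of length $e$ in a cyclic order of $W$. Comparing consecutive intervals shows that $\delta_j(e)$ is unchanged when $j$ moves $e$ steps round the cycle. Since $p$ is prime, $\delta_j(e)$ is constant on $W$. Its value is $(\xi_e-\xi_{e+1})/e$, which does not depend on $W$, and we denote it by $\delta(e)$.

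Now use the two pairs, with $e=1$, $i=i_c$ and $T=W$. The first pair shows that $\phi_{j_1}(c)+\phi_{j_2}(p+1-c)$ is constant for $1\le c\le p$. The second shows that $\phi_{j_1}(c)+\phi_{j_3}(p+2-c)$ is constant for $2\le c\le p$. Taking differences, we get

$$\delta(c)=\delta(p-c)\quad(1\le c<p),\qquad \delta(c)=\delta(p+1-c)\quad(2\le c<p).$$

So $\delta(c)=\delta(c-1)$ for $2\le c<p$, and all $\delta(c)$ have a common value $\lambda$.

In $\psi'+\lambda\psi$, each client $j\in W$ now contributes $\phi_j(1)-\lambda$, whichever facility serves it. This function is therefore a sum of three terms, depending on $W$, $e$ and $i$ respectively. It vanishes for $W=W_1$ and all $e$ and $i$, so it depends on $W$ alone. Every window occurs in a zero of $\psi$, so the function vanishes on $Q$. Thus $\psi'$ is a multiple of $\psi$ on $Q$, and $\psi\ge0$ defines a facet of $Q$.

**The facets are distinct.** Let $j$ lie in the large window $W$. Then $\pi_i(j)$ is the only level $e$ for which the facet has vertices $(W,e,i,T)$ both with $j\in T$ and with $j\notin T$. So the facet determines all of the maps $\pi_i$. □
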